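# The size of worst case test beds for deterministic on-line lot-sizing heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how many demand sequences are needed to expose the worst case behavior of all deterministic on-line heuristics for the economic lot-sizing problem with time-invariant costs. A test bed is a set of sequences that is fixed before the heuristic is chosen. The sequences may be arbitrarily long, and each is evaluated at all of its truncations. We first show that the supremum of the ratios forced by a single sequence is the golden ratio $(1+\sqrt5)/2$. This is the limiting value of the max-min-max formulation of Van den Heuvel and Wagelmans, whose results place it between $3/2$ and $2$. We then show that the smallest test bed forcing ratio $2-\varepsilon$ has $\Theta(4^{1/\varepsilon})$ sequences. For both results we give explicit instances and a matching heuristic.

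## 1 Introduction

In the economic lot-sizing (ELS) problem one chooses the periods in which to produce a single item, so that all demand is met at the lowest sum of setup and holding costs. The problem can be solved by dynamic programming (Wagner and Whitin, 1958). Nevertheless, it is common to use on-line heuristics, which fix the setups one period at a time without looking at later demand.

The best worst case ratio of such heuristics is known. The rule of Bitran et al. (1984) has ratio 2, and Axsäter (1985) shows that a broad family of rules cannot do better. The work closest to ours is Van den Heuvel and Wagelmans (2010), who extend this lower bound to every deterministic on-line heuristic.

Their paper contains two kinds of lower bound. They first study a max-min-max formulation, in which the adversary commits to one demand sequence and may only choose when to stop. From a further relaxation of this formulation they obtain the bound $3/2$. To reach 2, they let the adversary choose a new continuation after every setup. Written out in advance, this strategy is a tree of demand sequences whose depth and degree both grow as the ratio approaches 2.

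This raises two questions. First, how far can a single sequence take us? In particular, does the max-min-max formulation have limit $3/2$, limit 2, or neither? Second, if one sequence is not enough, how many are needed? The second question also concerns simulation studies, because it asks for the size of a test bed on which every on-line heuristic, including one tuned to that test bed, performs badly somewhere.

We answer both questions. Let $W_k$ be the supremum of the ratios that $k$ sequences of arbitrary length, together with their truncations, can force on all deterministic on-line heuristics. We prove that
$$
W_1=\frac{1+\sqrt5}{2}
\qquad\text{and}\qquad
2-\frac{2}{\log_2k+1}\le W_k\le 2-\frac{2}{\log_2k+100}\quad\text{for all }k\ge1 .
$$
So $\Theta(4^{1/\varepsilon})$ sequences are necessary and sufficient for the ratio $2-\varepsilon$.

A test bed can also be read as a list of forecasts, one of which is correct. Gollapudi and Panigrahi (2019) solve this model for a single rent-or-buy decision. Their optimal deterministic ratio is the golden ratio for two forecasts, and it tends to 2 exponentially fast in $k$. In lot-sizing the decisions repeat and interact, and the gap to 2 turns out to be of order $1/\log k$. For the related TCP acknowledgment problem, Harada et al. (2026) combine a ratio close to 2 with small expected regret against $k$ experts, and Schiavo (2026) bounds the additive loss of a threshold rule by the number of changes in the input rate. These results do not determine $W_k$.

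Several of our tools have a history. Groups of positive demands separated by long runs of zeros are used by Van den Heuvel and Wagelmans (2010). Within a group we use the standard rent-or-buy adversary (see Karlin et al. (1988) and Dooly et al. (2001)). Measuring progress by the logarithm of the number of remaining candidates is the idea of the halving algorithm (see Littlestone (1988)). The inequality that produces the base 4 is familiar from doubling arguments (see Chrobak and Kenyon-Mathieu (2006)).

Section 2 gives the definitions, and Section 3 treats a single sequence. Section 4 constructs a small test bed, and Section 5 shows that its size is optimal up to a constant factor. Section 6 discusses some implications, and Section 7 concludes.

## 2 Definitions, problem formulation and observations

By scaling, we may take the setup cost and the unit holding cost equal to 1. An instance is then a sequence $d=d_1,\dots,d_T$ of nonnegative demands with $d_1>0$. A plan is a vector $P\in\{0,1\}^T$ with $P_1=1$, where $P_i=1$ indicates a setup in period $i$. If $p(i)$ is the last setup period up to and including $i$, the cost of $P$ through period $t$ is
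$$
C(d,P,t)=\sum_{i=1}^t\bigl(P_i+(i-p(i))d_i\bigr).
$$
Let $C^*(d,t)=\min_PC(d,P,t)$. We omit $d$ when it is clear from the context.

An *on-line heuristic* $H$ determines $P_t$ as a function of $d_1,\dots,d_t$. All heuristics in this paper are deterministic. The cost of $H$ through period $t$ is denoted by $C^H(d,t)$.

**Definition 1** *A test bed is a finite nonempty set $D$ of instances, padded with zeros to a common length. We define*
$$
R(D)=\min_H\ \max_{d\in D}\ \max_t\frac{C^H(d,t)}{C^*(d,t)}
\qquad\text{and}\qquad
W_k=\sup_{|D|\le k}R(D).
$$

The heuristic may depend on $D$. The maximum over $t$ reflects that every truncation of an instance is again an instance. In this notation the formulation of Van den Heuvel and Wagelmans (2010) is
$$
W^*(T)=\max_{d\in[0,1]^T}\ \min_P\ \max_{t\le T}\frac{C(d,P,t)}{C^*(d,t)}=\max_{d\in[0,1]^T}R(\{d\}). \tag{1}
$$
Padding with zeros shows that $W^*(T)$ is nondecreasing.

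We write
$$
h(q,t)=\sum_{i=q+1}^t(i-q)d_i
$$
for the holding cost through period $t$ of a lot produced in period $q$. It is zero for $t\le q$. The following facts are used throughout.

**Observation 1** *Let $v\le t'\le t$.*

*(a) A plan without a setup in $(v,t]$ pays at least $h(v,t)-h(v,t')$ in the periods $(t',t]$. In particular, $h(q,t)-h(q,t')\ge h(v,t)-h(v,t')$ for $q\le v$.*

*(b) A plan with a setup in a period $p>v$ costs at least $C^*(v)+1$ through period $p$.*

*(c) $C^*(t)\ge C^*(v)+\min\{1,h(v,t)\}$.*

Part (a) holds because the demand of period $i$ is carried for at least $i-v$ periods. Part (b) is immediate, and (c) follows from (a) and (b).

## 3 Worst case examples with a single demand sequence

Let $\varphi=(1+\sqrt5)/2$.

### 3.1 An instance with identical blocks

Our instance consists of many identical blocks. A plan cannot make a setup early in a block, because the instance may end just afterwards. By waiting it loses a little, and therefore it has to wait even longer in the next block.

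**Lemma 2** $\sup_TW^*(T)\ge\varphi$.

**Proof** Suppose not, and choose $\rho$ with $1\le\sup_TW^*(T)<\rho<\varphi$. Then $(\rho-1)^2<2-\rho$, so there is a positive integer $n$ with
$$
\eta:=\frac{2-\rho-\rho/n}{\rho-1}-(\rho-1)>0 .
$$
Fix an integer $J>1/\eta$. The instance has $d_1=1$, followed by $J$ blocks. Each block consists of $m-1$ zero demands, $n$ small demands of size $1/(mn)$, and one large demand of size $1/m$. We let $m\to\infty$ with $n$ and $J$ fixed.

Consider the plan with setups in period 1 and at the first positive demand of each of the blocks $1,\dots,j$. It pays at most $2n/m$ for holding in each of these blocks. If we omit its setup in block $j$, the demands of that block are carried for at most $m+2n$ periods. Hence the optimal cost is at most $j+1+o(1)$ at the end of block $j$, and at most $j+i/n+o(1)$ at the $i$th small demand of block $j$.

By the choice of $\rho$, for large $m$ there is a single plan $P$ whose costs at these moments are at most $\rho(j+1)$ and $\rho(j+i/n)$, for all $i$ and $j$. Let $A_j$ be its cost at the end of block $j$, with $A_0=1$.

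We claim that for each $j$ there is an $x\in[0,1]$ with
$$
A_{j-1}+1+x\le\min\{A_j,\ \rho(j+x+1/n)\}. \tag{2}
$$
Until its first setup in block $j$, the plan pays at least $1/n$ for each small demand. If the $i$th small demand is the first one served by a setup within the block, take $x=(i-1)/n$ and evaluate the cost at that demand. If there is no such small demand, the plan pays at least 1 for the small demands and at least 1 in the last period of the block. Then take $x=1$ and evaluate at the end of the block. This proves (2).

Let $\sigma_j=\rho(j+1)-A_j$. Then $\sigma_j\ge0$ and $\sigma_0=\rho-1$. From (2),
$$
(\rho-1)x\ge1-\sigma_{j-1}-\rho/n
\qquad\text{and}\qquad
\sigma_j\le\sigma_{j-1}+\rho-1-x .
$$
If $\sigma_{j-1}\le\rho-1$, the first inequality gives $x\ge\rho-1+\eta$, and the second then gives $\sigma_j\le\sigma_{j-1}-\eta$. By induction $\sigma_J\le\rho-1-J\eta<0$, a contradiction. □

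### 3.2 A plan that is good for every horizon

For the converse we start from an optimal plan and postpone each setup until the optimal cost is high enough to justify it.

**Lemma 3** *Every instance has a plan $P$ with $C(P,t)\le\varphi\,C^*(t)$ for $t=1,\dots,T$.*

**Proof** Let $\theta=\varphi-1$, so that $\theta+\theta^2=1$. Let $P^*$ be optimal for horizon $T$, with setups $1=r_1<\dots<r_J$, and put $r_{J+1}=T+1$. We have
$$
C(P^*,t)\le C^*(t)+1
\qquad\text{and}\qquad
C(P^*,r_{j+1}-1)=C^*(r_{j+1}-1)\ge j. \tag{3}
$$
Indeed, for $t<T$ we may replace the first $t$ decisions of $P^*$ by an optimal $t$-period plan and make $t+1$ a setup period. This raises the cost after period $t$ by at most 1, and not at all if $t+1$ was already a setup period.

The setups of $P$ are $q_1,\dots,q_J$, where
$$
q_j=\min\{t\ge r_j:\ C^*(t)>j-1+\theta\}.
$$
Then $q_1=1$, and $r_j\le q_j<r_{j+1}$ by (3). Put $q_{J+1}=T+1$ and $E(t)=C(P,t)-C^*(t)$. We must show that $E(t)\le\theta C^*(t)$.

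If $C^*(t)\le j+\theta$, then by Observation 1(b) an optimal $t$-period plan has no setup in $(q_j,t]$. Observation 1(a) therefore gives
$$
E(t)\le E(t')\qquad\text{if } q_j\le t'\le t<q_{j+1}\text{ and }C^*(t)\le j+\theta. \tag{4}
$$
If $q_{j+1}>r_{j+1}$, apply (4) with $t'=r_{j+1}-1$ and $t=q_{j+1}-1$. It shows that in the periods $[r_{j+1},q_{j+1})$ the plan $P$ pays at most $C^*(t)-C^*(t')\le\theta$. In the periods $[q_j,r_{j+1})$ it pays no more for holding than $P^*$ does. Hence
$$
C(P,t)\le C(P^*,t)+(j-1)\theta\qquad\text{for }q_j\le t<r_{j+1}. \tag{5}
$$

Now let $q_j\le t<q_{j+1}$. There are three cases.

- *$t\ge r_{j+1}-1$.* By (3) and (5), $E(r_{j+1}-1)\le(j-1)\theta$. If $t\ge r_{j+1}$, then $C^*(t)\le j+\theta$ by the definition of $q_{j+1}$, so (4) applies. Thus $E(t)\le(j-1)\theta\le\theta C^*(t)$.

- *$t<r_{j+1}-1$ and $C^*(t)>j+\theta$.* By (3) and (5), $E(t)\le1+(j-1)\theta=\theta(j+\theta)<\theta C^*(t)$.

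- *$t<r_{j+1}-1$ and $C^*(t)\le j+\theta$.* By (4), $E(t)\le E(q_j)$, which is zero for $j=1$. For $j\ge2$, the first case applied to period $q_j-1$ gives
$$
E(q_j)\le E(q_j-1)+1\le(j-2)\theta+1=\theta(j-1+\theta)<\theta C^*(t).\qquad\square
$$

**Theorem 4** $W_1=\lim_{T\to\infty}W^*(T)=(1+\sqrt5)/2$.

**Proof** Combine Lemmas 2 and 3. □

## 4 Constructing a small worst case test bed

We now allow the adversary to cut a block short and start a new one. An early cut gains more for the adversary than a late one, so fewer blocks need to follow it. This keeps the tree of sequences small.

**Theorem 5** *For every integer $n\ge2$ there is a test bed $D$ with $|D|\le2^{n-2}$ and $R(D)\ge2-2/n$.*

**Proof** Let $m$ be a large integer. All sequences start with $d_1=1$. A *full block* appended after period $a$ consists of $ma-1$ zero demands, $n-1$ small demands of size $1/(man)$, and one large demand of size $1/(ma)$. A *block of weight* $w\in\{1,\dots,n\}$ is a full block cut off after its $(n+1-w)$th positive demand. So a full block has weight 1.

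A member of $D$ consists of $d_1$, blocks of total weight $n-1$, and one final full block. There are $2^{n-2}$ ways to write $n-1$ as an ordered sum of positive integers, so $|D|\le2^{n-2}$.

Given a heuristic $H$, we build an instance block by block. We cut each block at its first positive demand by which $H$ has made a setup within the block. If there is no such demand, the block remains full. We stop as soon as the total weight $L$ is at least $n$. Let $J\le n$ be the number of blocks.

The resulting instance is a truncation of a member of $D$. Indeed, the blocks before the last one have total weight at most $n-1$. We can therefore complete the last block to a full block and append full blocks until the total weight is $n$.

Consider a block of weight $w$, which has $i=n+1-w$ positive demands. The heuristic pays at least $1/n$ for each of the first $i-1$ of them. In addition it pays for a setup, or it pays at least 1 for holding the large demand. So it pays at least $1+(i-1)/n=2-w/n$ in the block, and in total
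$$
C^H\ge1+2J-L/n .
$$

Compare this with the plan that has setups in period 1 and at the first positive demand of every full block. It pays at most $1+2n/m$ in a full block. In a block with $i<n$ positive demands that follows period $a$, it pays at most $i(a+ma+n)/(man)$. In both cases the cost is at most $i/n+o(1)$ as $m\to\infty$, uniformly in $a$. Hence
$$
C^*\le1+J-(L-J)/n+o(1).
$$
Finally, because $L\ge n$,
$$
\Bigl(1+2J-\frac Ln\Bigr)-\Bigl(2-\frac2n\Bigr)\Bigl(1+J-\frac{L-J}{n}\Bigr)
=\Bigl(\frac Ln-1\Bigr)\Bigl(1-\frac2n\Bigr)+\frac{2J}{n^2}\ge\frac2{n^2}.
$$
So $C^H\ge(2-2/n)C^*$ once $m$ exceeds a bound that depends only on $n$. □

## 5 An on-line heuristic for a given test bed

In this section we show that no choice of demands saves more than a constant factor over Theorem 5. Fix a test bed $D$ with at most $k$ members, and put
$$
\varepsilon=\frac1{\log_4k+50},\qquad\rho=2-\varepsilon .
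$$
We construct a heuristic $H$ with $C^H(d,t)\le\rho\,C^*(d,t)$ for all $d\in D$ and all $t$.

The heuristic keeps a reserve, which is $\rho$ times a lower bound on the optimal cost minus its own cost. It lets the reserve fall only when enough members of $D$ are ruled out. The main difficulty is that members may be ruled out shortly after a setup has been made. For that reason we sometimes evaluate the reserve in a period later than the setup.

### 5.1 Reserves and checkpoints

Extend every member of $D$ by infinitely many unit demands. This only adds requirements on $H$, and it ensures that all periods defined below exist. A *node* is a nonempty finite prefix of an extended member. When the sequence is clear, we identify a node with its last period. Let $N(v)$ be the number of members that start with node $v$.

For $1\le N\le k$ define
$$
x(N)=\log_4N+49,\qquad S(N)=\varepsilon\Bigl(x(N)-\frac1{x(N)}\Bigr),\qquad\zeta(N)=\frac{\varepsilon\,x(N)}8 .
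$$
Here $S(N)$ is the reserve required when $N$ members remain. It is increasing in $N$. Since $x(N)\ge49$ and $\varepsilon x(k)=1-\varepsilon$, we have
$$
6\varepsilon\le\zeta(N)\le\tfrac18,\qquad7\zeta(N)\le S(N)\le\rho-1 . \tag{6}
$$

**Definition 2** *Suppose that the heuristic has observed node $u$ and that its last setup is in period $q\le u$. If $q<u$, the decision for period $u$ has not been made yet. Let $A=C^H(q)$. The triple $(u,q,B)$ is a checkpoint if the following conditions hold.*

*(C1) Through period $u$, every plan without a setup in $(q,u]$ costs at least $B+h(q,u)$, and every other plan costs at least $B+1$.*

*(C2) $h(q,u-1)<7/8$.*

*(C3) $\rho B-A\ge S(N(u))$.*

By Observation 1, condition (C1) remains true when $u$ is replaced by any later period, whatever the later demands are.

If the heuristic makes a setup in period $u$, then $(u,u,C^*(u))$ satisfies (C1) and (C2) trivially. In particular, $(1,1,1)$ is a checkpoint by (6).

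### 5.2 Description of the heuristic

The heuristic works in phases, each of which leads from one checkpoint to the next. Consider a phase that starts at $(u,q,B)$, and write $N=N(u)$ and $\zeta=\zeta(N)$.

Let $s$ be the first period with $h(q,s)\ge1-\zeta$. Then $s>q$, and $s\ge u$ by (C2). For $t\ge s-1$ put
$$
b(t)=h(q,t)-h(s,t),\qquad y(t)=\min\{1,b(t)\}.
$$
By Observation 1(a) both functions are nondecreasing. Moreover, $b(s-1)<1-\zeta\le b(s)$.

Once node $s$ has been observed, we use the following notions for the members that start with it.

- The *exit* of a member is its first node $e$ with $h(s,e)\ge7\zeta$. Different exits belong to disjoint sets of members.
- For an exit $e$, let $c(e)$ be the last period $c$ with $h(c,e)\ge\zeta$. Then $s\le c(e)<e$. Let $y_e=y(c(e))$, computed along $e$.
- An exit $e$ *covers* a node $v$ if $v$ is a prefix of $e$ and $s\le v\le c(e)$.
- A node $v\ge s$ is *safe* if every exit $e$ that covers it satisfies
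$$
S(N)+\rho y_e-1-b(v-1)\ge S(N(e)). \tag{7}
$$

Whether $v$ is safe depends only on $D$ and on the demands through period $v$. Hence the rule in Table 1 is on-line.

| Step | Action |
|---|---|
| 1 | Make the next setup in the first period $v\ge s$ that is safe or has $h(s,v)\ge3\zeta$. |
| 2 | If $h(s,v)\ge3\zeta$, end the phase with $(v,v,C^*(v))$. |
| 3 | Otherwise wait, without further setups, until the exit $e>v$ is observed. If $e$ covers $v$, end the phase with $(e,\,v,\,B+y_e+h(s,v-1))$. |
| 4 | If $e$ does not cover $v$, make the next setup in the first period $t$ with $h(s,t)\ge1$ (so $t\ge e$). End the phase with $(t,t,C^*(t))$. |

*Table 1: One phase of heuristic $H$*

### 5.3 Analysis of the heuristic

We begin with lower bounds on the cost of an arbitrary plan.

**Lemma 6** *Let $t\ge s$. A plan without a setup in $(s,t]$ costs at least $B+y(t)+h(s,t)$ through period $t$. Furthermore,*
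$$
C^*(t)\ge B+1-\zeta+\min\{1,h(s,t)\}. \tag{8}
$$

**Proof** If the plan has no setup in $(q,t]$, then by (C1) it costs at least $B+h(q,t)=B+b(t)+h(s,t)$. Otherwise it has a setup in $(q,s]$. It then costs at least $B+1$ through period $s$ and pays at least $h(s,t)$ afterwards. Taking $t=s$ gives $C^*(s)\ge B+1-\zeta$, and (8) follows from Observation 1(c). □

The next lemma is the counting step. If the heuristic had to wait too long, there would be more than $N$ members left.

**Lemma 7** *If a node $t\ge s$ has $b(t)\ge1$, then one of its prefixes $s,s+1,\dots,t$ is safe.*

**Proof** We may assume that $t$ is the first node on its sequence with $b(t)\ge1$. Suppose that none of $s,\dots,t$ is safe.

Put $v_1=s$. Given $v_i$, choose an exit $e_i$ that covers $v_i$ and violates (7). If $e_i$ covers $t$, stop and put $M=i$. Otherwise let $v_{i+1}$ be the first of the nodes $s,\dots,t$ that $e_i$ does not cover.

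Among $s,\dots,t$, the nodes covered by a given exit form an initial segment. So the $v_i$ increase, the process stops, and the exits $e_1,\dots,e_M$ are distinct. Consequently
$$
\sum_{i=1}^MN(e_i)\le N. \tag{9}
$$

Let $z_0=\zeta$ and $z_i=1-y_{e_i}\ge0$ for $i\ge1$. Then $z_M=0$, because $e_M$ covers $t$. We also have $b(v_i-1)\le1-z_{i-1}$. For $i=1$ this follows from the definition of $s$. For $i>1$ it holds because $e_{i-1}$ covers $v_i-1$ and $b(v_i-1)<1$. The violation of (7) therefore gives
$$
S(N(e_i))-S(N)>\rho(1-z_i)-2+z_{i-1}\ge-\varepsilon-2z_i+z_{i-1}.
$$

Write $x=x(N)$ and $\kappa=1+1/x^2$. Since $x-1/x$ is concave for $x>0$, the left-hand side is at most $\varepsilon\kappa\log_4(N(e_i)/N)$. With $w_i=4^{-z_i/(\varepsilon\kappa)}$ we obtain
$$
\frac{N(e_i)}N>4^{-1/\kappa}\,\frac{w_i^2}{w_{i-1}}\ge4^{1-1/\kappa}(w_i-w_{i-1}),
$$
where the last inequality is equivalent to $(w_i-2w_{i-1})^2\ge0$. Summing over $i$ and using (9) and $w_M=1$, we find
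$$
1>4^{1-1/\kappa}(1-w_0). \tag{10}
$$

On the other hand,
$$
4^{1-1/\kappa}=4^{1/(x^2+1)}\ge\frac{x^2+2}{x^2+1}
\qquad\text{and}\qquad
w_0=2^{-x/(4\kappa)}\le2^{-(x-1)/4}\le\frac1{x^2+2}.
$$
The last inequality holds at $x=49$, where it says $4096\ge2403$. It persists for larger $x$ because $(\ln2)/4>2/x$. So the right-hand side of (10) is at least 1, a contradiction. □

Let $v$ be the period chosen in Step 1, and put $g=h(s,v-1)$. By Lemma 7 and the choice of $v$,
$$
b(v-1)<1,\qquad g<3\zeta,\qquad C^H(v)=A+1+b(v-1)+g . \tag{11}
$$

**Lemma 8** *The phase ends with a checkpoint in a period later than $u$.*

**Proof** The final period exceeds $s\ge u$ in all cases. We treat the three ways in which the phase can end. In Steps 2 and 4 only (C3) needs proof, and it suffices to show that the new reserve is at least $S(N)$.

*Step 2.* By (8), $C^*(v)\ge B+1+2\zeta$. By (C3), (11) and (6),
$$
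\rho C^*(v)-C^H(v)\ge S(N)+\rho(1+2\zeta)-2-3\zeta=S(N)+\zeta-\varepsilon(1+2\zeta)\ge S(N).
$$

*Step 3.* Here $v$ is safe and $v\le c$, where $c=c(e)$. Let $B'=B+y_e+g$. By (C3), (11) and (7),
$$
\rho B'-C^H(v)\ge S(N)+\rho y_e-1-b(v-1)+(\rho-1)g\ge S(N(e)),
$$
which is (C3). Condition (C2) follows from $h(v,e-1)\le h(s,e-1)<7\zeta\le7/8$.

For (C1), first note that by (6) and (8),
$$
C^*(s)+1\ge B+2-\zeta\ge B+1+3\zeta\ge B'. \tag{12}
$$
Consider a plan whose last setup through period $e$ is in period $p$. We bound its cost through $e$.

- *$p\le s$.* By Lemma 6 the cost is at least $B+y(e)+h(s,e)$. This is at least $B'+h(v,e)$, since $y(e)\ge y_e$ and $h(s,e)\ge g+h(v,e)$.
- *$s<p\le v$.* The cost is at least $C^*(s)+1+h(v,e)\ge B'+h(v,e)$, by (12).
- *$v<p\le c$.* The cost is at least $C^*(v)+1+h(c,e)$. By (8) and the definition of $c$, this is at least $(B+1-\zeta+g)+1+\zeta\ge B'+1$.
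- *$c<p\le e$.* The cost is at least $C^*(c)+1$. By Lemma 6 and (12), $C^*(c)\ge\min\{B+y_e+h(s,c),\,C^*(s)+1\}\ge B'$.

This proves (C1) for $(e,v,B')$.

*Step 4.* Here $v>c(e)$, so $h(v,e)<\zeta$. If $t>e$, Observation 1(a) gives
$$
h(v,t-1)\le h(v,e)+h(s,t-1)-h(s,e)<\zeta+1-7\zeta=1-6\zeta .
$$
If $t=e$, then also $h(v,t-1)<\zeta\le1-6\zeta$. Together with (11) this gives $C^H(t)\le A+4-3\zeta$, while $C^*(t)\ge B+2-\zeta$ by (8). Hence
$$
\rho C^*(t)-C^H(t)\ge S(N)+\rho(2-\zeta)-4+3\zeta\ge S(N)+\zeta-2\varepsilon\ge S(N).\qquad\square
$$

It remains to check the ratio in every single period.

**Lemma 9** *We have $C^H(t)\le\rho\,C^*(t)$ in every period $t\ge u$ that precedes the final period of the phase.*

**Proof** If $t<s$, then $C^H(t)=A+h(q,t)$ and $h(q,t)<1$. By (C1), $C^*(t)\ge B+h(q,t)$, and the claim follows from $A\le\rho B$.

If $t\ge s$, then $h(s,t)<1$, because the phase has not ended. Moreover,
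$$
C^H(t)\le A+2+h(s,t). \tag{13}
$$
For $t<v$ this follows from $b(t)<1$. For $t\ge v$ it follows from (11) and $g+h(v,t)\le h(s,t)$. Now (8), (C3) and (6) give
$$
\rho C^*(t)-C^H(t)\ge S(N)+\rho(1-\zeta)-2\ge7\zeta-\varepsilon-2\zeta>0.\qquad\square
$$

We can now state the main result.

**Theorem 10** *For every $k\ge1$,*
$$
2-\frac2{\log_2k+1}\le W_k\le2-\frac2{\log_2k+100}.
$$

**Proof** The lower bound is Theorem 5 with $n=\lfloor\log_2k\rfloor+2$. For the upper bound, start $H$ at the checkpoint $(1,1,1)$. By Lemmas 8 and 9 its ratio is at most $\rho=2-2/(\log_2k+100)$ in every period of every member of $D$. □

**Corollary 11** *For $0<\varepsilon<1$, the smallest test bed $D$ with $R(D)\ge2-\varepsilon$ satisfies $4^{1/\varepsilon-50}\le|D|\le4^{1/\varepsilon}$.*

**Proof** Use the upper bound of Theorem 10, and Theorem 5 with $n=\lceil2/\varepsilon\rceil$. □

## 6 Discussion and implications of the results

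### 6.1 The strength of the relaxed formulations

Van den Heuvel and Wagelmans (2010) simplify (1) by evaluating a plan only at its second setup, or at the horizon if there is none. Their bound $3/2$ is the best possible for that simplification. To see this, make the second setup in the first period $t$ with $h(1,t)\ge1$. The cost is then below 3, and $C^*(t)\ge2$. If there is no such period, a single lot is optimal.

The simplified formulation, formulation (1) and the on-line problem itself therefore have three different limiting values: $3/2$, $\varphi$ and 2. The middle value also has a direct meaning. It is the best guarantee available to a planner who knows the demand exactly, but not the period in which the product will be discontinued.

### 6.2 Counting truncations separately

One may prefer to evaluate complete sequences only, so that each truncation that is used counts as an instance. The lower bound on $|D|$ in Corollary 11 clearly remains valid. In the proof of Theorem 5 there are at most $2^{n-1}$ choices for the blocks before the last one and at most $n$ choices for the last block. So $O(4^{1/\varepsilon}/\varepsilon)$ instances suffice, and the base of the exponential is still 4.

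### 6.3 Demand outside the test bed

If $D$ is a list of forecasts, all of them may turn out to be wrong. Our heuristic can be protected against this without weakening its guarantee on $D$.

**Proposition 12** *For every test bed with at most $k$ members there is an on-line heuristic with ratio at most $2-2/(\log_2k+100)$ on all truncations of members, and ratio at most 2 on all instances.*

**Proof** We change $H$ only when the observed prefix is no longer a node. In that case we call a period $v$ safe if $b(v)\ge1$, and we use Step 4 in place of Step 3. After the current phase we follow the threshold rule of Bitran et al. (1984), which makes a setup whenever the holding cost of the current lot would reach 1. If $d_1$ is not a node, we follow that rule from the start.

Inequalities (8) and (11) still hold in the modified phase. Hence so do Lemma 9 and the estimate for Step 2. In Step 4, (13) gives $C^H(t)\le A+4$. By (8), (C3) and (6),
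$$
2C^*(t)\ge2B+4-2\zeta\ge A+4 .
$$
So the phase ends with a setup in a period where $C^H\le2C^*$. By Observation 1(c), the threshold rule preserves this inequality in all later periods. □

Thus the lower bound in Corollary 11 holds even for test beds that only have to defeat the heuristics with optimal worst case ratio 2.

## 7 Conclusion

We studied fixed test beds for deterministic on-line lot-sizing heuristics with time-invariant costs and an unrestricted horizon. One sequence with its truncations can force any ratio below the golden ratio, and no ratio above it. Forcing ratio $2-\varepsilon$ takes $\Theta(4^{1/\varepsilon})$ sequences. We have not optimized the constant 100 in Theorem 10, and our two bounds are far apart for small $k$. The exact value of $W_k$ for $k\ge2$ and the corresponding values for randomized heuristics remain open.
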